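\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\eMs}{$\epsilon$-machines}
\newcommand{\EMs}{$\epsilon$-Machines}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\Lip}{\operatorname{Lip}}

\theoremstyle{plain}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cla}{Claim}
\newtheorem{Def}{Definition}
\newtheorem{Exa}{Example}
\newtheorem*{Rem}{Remark}

\begin{document}

\title{Limits of the Equivalence of History and Generator \EMs:\\
A Dimension Bound and a Phase Transition on the Circle}
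\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Travers and Crutchfield proved that a finite-state generator \eM\ is the history
\eM\ of its own output. We ask how far this extends when the alphabet stays finite
but the states form a continuum. Equivalence then fails exactly when the entropy
rate exceeds the state-averaged symbol entropy, by a defect $\Delta>0$. For
Lipschitz transitions on a complete separable metric space of finite Hausdorff
dimension $D$, with merely measurable probabilities, we prove $\Delta\le D\chi$,
where $\chi$ is the mean expansion rate. We attain this bound along an analytic
family of generators on the circle, each with a unique stationary distribution,
exponential mixing, and positive probabilities of any prescribed finite smoothness.
The family has a phase transition. On one side synchronization is exponential. On
the other, equivalence fails, and continues to fail under small smooth changes of
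the probabilities. At the critical point equivalence holds, but the synchronization
error after $t$ symbols is of order $t^{-1/2}$ and the excess entropy diverges like
$\sqrt t$.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

Consider a stationary process $(X_t)_{t\in\Z}$ over a finite alphabet. Its
\emph{history} \eM\ has one state for each distribution over futures that an
infinite past can induce \cite{CY}. A \emph{generator} \eM\ is specified without
reference to pasts. It is an irreducible hidden Markov model in which the current
state and emitted symbol fix the next state, and in which no two states predict
alike. Travers and Crutchfield \cite{TC} proved that a generator with finitely many
states is isomorphic to the history machine of its output. Their proof rests on
the fact that an observer of the output learns the state exponentially fast. They
close by asking about larger classes of machines, for which such rates may be lost.

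Even a finite hidden Markov model can have a continuum of history states
\cite{JC1}. A natural larger class therefore has a metric space of states and, for
each symbol $x$, a transition map $f_x$ and a probability function $p_x$. In this
class, equivalence holds precisely when the entropy rate $h$ is given by the usual
average over the state $S_0$; that is, when the \emph{defect}
\begin{align}
\Delta = h-H[X_0|S_0]
\label{eq:Defect}
\end{align}
vanishes. Failure is easy to arrange with a deterministic machine whose state
encodes its whole future. The questions are what a failure requires, and whether
failure is excluded by smoothness, noise, and mixing.

Our first result is a lower bound on what is required. If the maps are Lipschitz
and the state space is complete, separable, and of finite Hausdorff dimension $D$,
then
\begin{align}
D\,\chi\ \ge\ \Delta ~,
\label{eq:IntroBound}
\end{align}
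where $\chi\ge0$ is the mean rate at which nearby states are pulled apart. If no map
increases distances, then $\Delta=0$ even in infinite dimension. The probabilities
need only be measurable.

Our second result shows that the bound is attained, and that smoothness, noise, and
mixing do not restore equivalence. We construct generators $M_\tau$, $0<\tau\le1$,
on the circle. They share one finite set of M\"obius maps, as close to the identity
as we please. Their probabilities are positive, $r$ times continuously
differentiable for any $r$ fixed in advance, and analytic in $\tau$. Each has a
unique stationary distribution, approached exponentially fast from every initial
state when tested on smooth functions. Nevertheless, they behave as follows, for a
constant $\sigma>0$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\tau<1/2$ & $\tau=1/2$ & $\tau>1/2$\\ \hline
History machine of its output & yes & yes & no\\
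State error after $t$ symbols & exponentially small & order $t^{-1/2}$ & order $1$\\
$H[X_0\ldots X_{t-1}]-th$ & bounded & $\sim\sigma\sqrt{2t/\pi}$ & bounded
\end{tabular}
\end{center}
The entropy rate has a corner at $\tau=1/2$. The machine $M_1$ generates
independent, uniform symbols, so its history machine has just one state.

The construction uses one deep result, the restricted spectral gap for M\"obius
maps \cite{BY,BISG}. It supplies an alphabet that is finite, but whose size we do not
specify.

\section{Related Work}
\label{sec:RelatedWork}

The question has relatives in several fields, and we borrow from each. This section
records those debts. The proofs do not depend on it, and a reader may go directly
to Section \ref{sec:Definitions}.

\subsection{Unifilar Presentations}

The synchronization estimates behind \cite{TC} are in \cite{TCsync}. As explained in
\cite{TC}, L\"ohr's work \cite{Lohr} gives equivalence for countable state sets whose
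stationary distribution has finite entropy. His argument uses the fact that the
observer's uncertainty about the state is stationary, yet cannot increase on
average. Our proof of (\ref{eq:IntroBound}) follows this pattern, with a
rate--distortion cost in place of an entropy that would now be infinite.

Information about the future held by the state but not by the past is called
\emph{oracular} in \cite{CEJM}. Lemma \ref{lem:Criterion} identifies $\Delta$ as its
rate. Jurgens and Crutchfield \cite{JC1,JC2} use iterated function systems with
place-dependent probabilities as continuum-state presentations. Processes with
divergent excess entropy, including power-law divergence, are known from
constructions made for that purpose \cite{TCinf,Deb}. Here the divergence occurs at
one point of an analytic family.

\subsection{Invertibility and Feedback}

For real-valued outputs, recovering the state from the past is a form of
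\emph{invertibility}. The Gaussian moving average $X_t=N_t+aN_{t-1}$ has state
$N_{t-1}$, and Kolmogorov's prediction formula shows that its defect is
$\max(\log|a|,0)$ \cite{BD}. Sorokin \cite{Sor} showed, for two volatility models,
that the sign of a nonzero Lyapunov exponent decides whether the recursive state
estimate converges. These results concern noise with a density. With a finite
alphabet, the state at time $t$ has only finitely many possible values given the
initial state, so the noise does no such smoothing.

Posterior matching in feedback communication \cite{SF} produces a state that is
independent of past outputs and yet informative about future ones. Example
\ref{ex:Matching} and our machine $M_1$ use this mechanism.

\subsection{Entropy, Dimension, and Exponents}

Inequality (\ref{eq:IntroBound}) belongs to the family of Ruelle's inequality
\cite{Rue}, the Ledrappier--Young formula \cite{LY}, and Ledrappier's invariance
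principle \cite{Led}. See \cite{BRH} for a recent entropy formula for stationary
measures. That theory concerns differentiable or linear dynamics. Theorem
\ref{thm:Bound} needs no differentiability, invertibility, or covering theorem, and
lets the choice of map depend measurably on the state.

\subsection{Random M\"obius Maps}

The restricted spectral gap is due to Bourgain and Yehudayoff \cite{BY}. We quote
the version of Boutonnet, Ioana, and Salehi Golsefidy \cite{BISG}. Bourgain
\cite{Bou} used it to obtain smooth stationary densities, and Kogler \cite{Kog} to
prove local limit theorems. Appendix \ref{app:Spectrum} adapts their spectral
arguments.

Tilting a matrix product by an eigenfunction is standard \cite{GL}, and the
reflection symmetry of the leading eigenvalue is known \cite{Van,Tex}. For
$\tau<1/2$ our processes weight a matrix product by a negative power of its norm,
up to constants. Phase transitions of the pressure for such weights are studied in
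\cite{MQ}. Our critical process is a discrete relative of the infinite Brownian loop
\cite{ABJ}. What we add is the use of these tools to build generators, and the
calculation of what an observer of those generators can learn.

\section{Definitions}
\label{sec:Definitions}

Here we extend the two kinds of \eM\ to general state spaces. The alphabet $\XX$ is
always finite, logarithms are natural, and $\log^+=\max(\log,0)$. We write
$\Past=\ldots X_{-2}X_{-1}$ and $\Future^t=X_0\ldots X_{t-1}$. The entropy rate is
$h=H[X_0|\Past]$.

\subsection{Generator \EMs}

\begin{Def}
A \emph{unifilar model} consists of:
\begin{itemize}
\item a complete separable metric space $(\St,d)$ of states,
\item Borel maps $f_x:\St\to\St$ and $p_x:\St\to[0,1]$, for $x\in\XX$, with
$\sum_xp_x=1$, and
\item a stationary distribution $\mu$ for the Markov chain that, from state $s$,
emits $x$ and moves to $f_x(s)$ with probability $p_x(s)$.
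\end{itemize}
\end{Def}

Let $(S_t,X_t)_{t\in\Z}$ be the resulting stationary process, with
$S_{t+1}=f_{X_t}(S_t)$. For a word $w=w_0\ldots w_{t-1}$, put
$f_w=f_{w_{t-1}}\circ\cdots\circ f_{w_0}$, and let $p_w(s)$ be the probability of
emitting $w$ from $s$. Thus $p_{xw}=p_x\cdot(p_w\circ f_x)$.

\begin{Def}
A \emph{generator \eM} is a unifilar model with two further properties:
\begin{enumerate}
\item \emph{Irreducibility}: The process $(S_t,X_t)$ is ergodic.
\item \emph{Probabilistically distinct states}: If $s\ne s'$, then
$p_w(s)\ne p_w(s')$ for some word $w$.
\end{enumerate}
\end{Def}

When $\St$ is finite and $\mu$ charges every state, this is the definition of
\cite{TC}.

\subsection{History \EMs}

The \emph{causal state} $\epsilon(\Past)$ is the conditional law of $X_0X_1\ldots$
given $\Past$. The \emph{history \eM} of a process is the unifilar model whose
states are laws $\xi$ of future sequences and whose stationary distribution is that
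of $\epsilon(\Past)$. From state $\xi$ it emits $x$ with probability $\xi(x)$ and
moves to the law $w\mapsto\xi(xw)/\xi(x)$.

As in \cite{TC}, null sets of states are ignored. Two unifilar models are
\emph{isomorphic} if a Borel bijection between sets of full measure matches their
stationary distributions and, almost everywhere, their symbol probabilities and
their transitions of positive probability. We say a generator \emph{is a history
machine} if it is isomorphic to the history \eM\ of its output.

\subsection{Synchronization and Expansion}

The observer's \emph{belief} $\Phi$ is the conditional law of $S_0$ given $\Past$.
The \emph{synchronization error} and the \emph{excess entropy} at length $t$ are:
\begin{align*}
e_t=\inf_{\widehat s:\XX^t\to\St}\Ex\,d\big(S_t,\widehat s(\Future^t)\big)
\qquad\text{and}\qquad E_t=H[\Future^t]-th ~.
\end{align*}

Suppose the maps $f_x$ are Lipschitz. Let $\ell_w(s,\delta)$ be the Lipschitz
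constant of $f_w$ on the open ball of radius $\delta$ about $s$, and let
$\ell_w(s)=\lim_{\delta\downarrow0}\ell_w(s,\delta)$. The former is lower
semicontinuous in $s$, so both are Borel. The \emph{expansion rate} is:
\begin{align*}
\chi=\inf_{n\ge1}\frac1n\,\Ex\log^+\ell_{\Future^n}(S_0) ~.
\end{align*}
For an ergodic model whose maps are orientation-preserving $C^1$ diffeomorphisms of
the circle, $\ell_w=f_w'$. Jensen's inequality and the $L^1$ ergodic theorem then
give:
\begin{align}
\chi=\max(\lambda,0),\qquad\text{where }\lambda=\Ex\log f_{X_0}'(S_0) ~.
\label{eq:ChiLambda}
\end{align}
Throughout, the circle is $\T=\mathbb{R}/2\pi\Z$, with arc-length distance and
normalized Lebesgue measure $m$.

\subsection{Examples}

Two familiar mechanisms show how equivalence can fail.

\begin{Exa}
Binary Expansion Machine
\end{Exa}

Take $\St=[0,1]$ with Lebesgue measure, $f_0(s)=\min(2s,1)$, and
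$f_1(s)=\max(2s-1,0)$. Emit $0$ if $s<1/2$ and $1$ otherwise. The output is the binary
expansion of $S_0$, so the states are distinct and the process is a fair coin. Here
$\Delta=\chi=\log2$. However, this machine uses no randomness, has discontinuous
probabilities, and admits uncountably many other stationary distributions.

\begin{Exa}
\label{ex:Matching}
Posterior Matching Machine
\end{Exa}

Take $0<a<1$ and $\omega/\pi$ irrational. On $\T$ let $f_0(s)=s+a\sin s$,
$f_1(s)=s-a\sin s$, $f_2(s)=s+\omega$, and $p_x=f_x'/3$. Then $p_w=3^{-|w|}f_w'$. By a
change of variables, $m$ is stationary, the symbols are independent and uniform, and
$S_0$ is independent of $\Past$. The irrational rotation gives ergodicity. The states
are distinct, since $p_0(s)$ and $p_{20}(s)$ determine $\cos s$ and $\cos(s+\omega)$.
This machine is smooth and noisy, but the argument says nothing about other stationary
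distributions or about mixing from a given state.

\section{Limits of Equivalence}
\label{sec:Limits}

We delimit the equivalence from two sides:
\begin{enumerate}
\item A Lipschitz generator that is not a history machine must expand distances. In
finite dimension, its dimension times its expansion rate is at least its defect.
\item This bound is attained by smooth, exponentially mixing generators on the circle,
along a family that crosses from equivalence to inequivalence.
\end{enumerate}
Both parts use the following criterion.

\begin{Lem}
\label{lem:Criterion}
For any unifilar model, $I[S_0;\Future^n|\Past]=n\Delta$ for all $n\ge1$. For a
generator \eM, the following are equivalent: (a) $\Delta=0$; (b) $S_0$ is a.s.\ a
function of $\Past$; (c) the generator is a history machine.
\end{Lem}

\begin{proof}
By the chain rule, $H[\Future^n|\Past]=nh$. Since $S_t$ is a function of $S_0$ and
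$\Future^t$, the chain rule also gives $H[\Future^n|\Past,S_0]=nH[X_0|S_0]$.
Subtracting proves the identity, and so (b) implies (a).

Let $\iota(s)$ be the law of the future from state $s$. For a generator, $\iota$ is
a Borel injection, hence a Borel isomorphism onto its image. The relation
$p_{xw}=p_x\cdot(p_w\circ f_x)$ shows that it respects probabilities and
transitions. If $\Delta=0$, the identity gives $\Prob(w|\Past)=p_w(S_0)$ a.s.\ for
all $w$. That is, $\epsilon(\Past)=\iota(S_0)$, which proves (b) and (c). Finally,
$H[X_0|S_0]$ is an isomorphism invariant, and it equals $h$ for the history machine.
So (c) implies (a).
\end{proof}

\subsection{Generators That Are Not History Machines Must Expand}

In this section we prove the lower bound:

\begin{The}
\label{thm:Bound}
Consider a unifilar model whose maps $f_x$ are Lipschitz.
\begin{enumerate}
\item If $D<\infty$ and, for a.e.\ past, the belief $\Phi$ is carried by a Borel set
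of Hausdorff dimension at most $D$, then $\Delta\le D\chi$. In particular, this holds
if $\St$ has Hausdorff dimension $D<\infty$.
\item If every $f_x$ is $1$-Lipschitz, then $\Delta=0$, whatever the dimension.
\end{enumerate}
\end{The}

The idea is to give the observer an approximate description of the state, as cheaply
as possible. The next $n$ symbols reveal about $n\Delta$ of the information in that
description, which makes it cheaper. By stationarity the optimal cost cannot fall, so
the description must lose a matching amount of precision.

Replace $d$ by $\min(d,1)$. This changes neither the hypotheses nor $\chi$. A
\emph{description} is a finitely valued random variable $Y$ jointly distributed with
$(\Past,S_0)$. We always realize it to be conditionally independent of the future
given $(\Past,S_0)$. Fix $n\ge1$ and write $W=\Future^n$. If $Y'$ is a function of
$(Y,W)$, then by stationarity $(\Past W,S_n,Y')$ has the law of a past, a state, and
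a description.

\begin{Lem}
\label{lem:Update}
\begin{enumerate}
\item[(i)] If $Y$ is a description and $Y'$ is a function of $(Y,W)$, then:
\begin{align*}
I[S_n;Y'|\Past,W]\le I[S_0;Y|\Past]-I[W;Y|\Past] ~.
\end{align*}
\item[(ii)] Let $Y_i$ be descriptions, and let $\Sh_i\in\St$ be a function of $Y_i$.
If $d(S_0,\Sh_i)\to0$ in probability, then $I[W;Y_i|\Past]\to n\Delta$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Given $W$, $S_n$ is a function of $S_0$ and $Y'$ is a function of $Y$. So the
left side is at most $I[S_0;Y|\Past,W]=I[S_0,W;Y|\Past]-I[W;Y|\Past]$. Since
$I[W;Y|\Past,S_0]=0$, the first of these two terms is $I[S_0;Y|\Past]$.

(ii) For bounded Lipschitz $u$, we have:
\begin{align*}
\Ex\big|u(S_0)-\Ex[u(S_0)|\Past,Y_i]\big|\le2\,\Ex\big|u(S_0)-u(\Sh_i)\big|\to0 ~.
\end{align*}
Such functions are dense in $L^1(\mu)$, and conditional expectation is an $L^1$
contraction. So the left side tends to $0$ for $u=p_w$ as well. Hence
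$\Prob(W=w|\Past,Y_i)=\Ex[p_w(S_0)|\Past,Y_i]$ converges to $p_w(S_0)$ in $L^1$.
Entropy is uniformly continuous on the distributions over $\XX^n$, so
$H[W|\Past,Y_i]\to nH[X_0|S_0]$. Subtract this from $H[W|\Past]=nh$.
\end{proof}

Now assume the hypothesis of Part 1, and fix $\beta>D$. A \emph{ball description with
floor} $a\in(0,1)$ is a description $Y=(\Sh,\rho)\in\St\times[a,1]$ with
$d(S_0,\Sh)\le\rho$ a.s. Its \emph{cost} is:
\begin{align*}
J(Y)=I[S_0;Y|\Past]+\beta\,\Ex\log\rho ~.
\end{align*}
Let $J_a$ be the infimum of the cost. A constant description of radius $1$ is allowed,
so $\beta\log a\le J_a\le0$.

\begin{Lem}
\label{lem:SmallBalls}
For each $\gamma\in(0,1)$ there is a floor $a$ such that every ball description with
floor $a$ and cost at most $J_a+1$ satisfies $\Prob(\rho>\gamma)\le2\gamma$.
\end{Lem}

\begin{proof}
Put $\eta=\gamma^\beta e^{-2/\gamma}$. Enumerate the finite families of closed balls
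that have centers in a fixed countable dense set and rational radii $r_i\in(0,1)$ with
$\sum_ir_i^\beta\le\eta$. For a.e.\ past, $\Phi$ is carried by a set of zero
$\beta$-dimensional Hausdorff measure. So some family covers $\Phi$-mass at least
$1-\gamma/2$. Assign the first such family to that past. This choice is measurable.
Take $N$ so large that its index exceeds $N$ with probability at most $\gamma/2$, and
assign the empty family when it does. Then the assigned family covers $S_0$ with
probability at least $1-\gamma$. Let $a$ be the least radius in the first $N$ families.

Let $Y=(\Sh,\rho)$ have floor $a$ and cost at most $J_a+1$. Let $G$ be the event that
$\rho>\gamma$ and $S_0$ is covered. On $G$, let $K\ge1$ index the first assigned ball
containing $S_0$, and let $Y^*$ be its center and radius. Off $G$, put $K=0$ and
$Y^*=Y$. Then $Y^*$ is a ball description with floor $a$, and it is a function of
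$(Y,K,\Past)$. Thus:
\begin{align*}
I[S_0;Y^*|\Past]\le I[S_0;Y|\Past]+H[K|\Past] ~.
\end{align*}
Give weight $1/2$ to $K=0$ and weight $r_i^\beta/(2\eta)$ to $K=i$. These weights sum to
at most $1$, so Gibbs' inequality yields
$H[K|\Past]\le\log2+\Ex[1_G\log(\eta/r_K^\beta)]$. Consequently:
\begin{align*}
-1\le J(Y^*)-J(Y)\le\log2+\Ex\big[1_G\log(\eta/\rho^\beta)\big]
\le\log2-\frac2\gamma\,\Prob(G) ~.
\end{align*}
Hence $\Prob(G)\le\gamma$, and $\Prob(\rho>\gamma)\le2\gamma$.
\end{proof}

\begin{proof}(Theorem \ref{thm:Bound})

\emph{Part 1.} Take $\gamma_i\to0$, with floors $a_i$ from Lemma
\ref{lem:SmallBalls}. Choose $Y_i=(\Sh_i,\rho_i)$ with floor $a_i$ and cost at most
$J_{a_i}+\gamma_i$. Then $\rho_i\to0$ in probability. Let $A_i$ be the larger of $1$
and the Lipschitz constant of $f_W$ on the closed ball of radius $\rho_i$ about
$\Sh_i$. Define:
\begin{align*}
Y_i'=\big(f_W(\Sh_i),\ \min(1,A_i\rho_i)\big) ~.
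\end{align*}
This is a function of $(Y_i,W)$, and it is a ball description of $S_n$ with floor
$a_i$. By stationarity and Lemma \ref{lem:Update}(i):
\begin{align*}
J_{a_i}\le J(Y_i)-I[W;Y_i|\Past]+\beta\,\Ex\log A_i ~.
\end{align*}
So $I[W;Y_i|\Past]\le\gamma_i+\beta\,\Ex\log A_i$, and the left side tends to
$n\Delta$ by Lemma \ref{lem:Update}(ii). The $A_i$ are uniformly bounded, and
$\log A_i\le\log^+\ell_W(S_0,\delta)$ whenever $2\rho_i<\delta$. Letting $i\to\infty$
and then $\delta\downarrow0$ gives:
\begin{align*}
n\Delta\le\beta\,\Ex\log^+\ell_W(S_0) ~.
\end{align*}
Since $n$ and $\beta>D$ were arbitrary, $\Delta\le D\chi$.

\emph{Part 2.} Take $n=1$. For $\gamma>0$, consider the infimum of $I[S_0;\Sh|\Past]$
over $\St$-valued descriptions with $\Ex\,d(S_0,\Sh)\le\gamma$. By separability such
descriptions exist, so the infimum is finite. Choose $\Sh$ within $\gamma$ of it. Then
$f_{X_0}(\Sh)$ describes $S_1$ with mean error at most $\gamma$. Stationarity and Lemma
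\ref{lem:Update}(i) give $I[X_0;\Sh|\Past]\le\gamma$. Let $\gamma\to0$ and apply Lemma
\ref{lem:Update}(ii).
\end{proof}

\begin{Cor}
Suppose a generator \eM\ with Lipschitz maps is not a history machine. Then some $f_x$
has Lipschitz constant greater than $1$. If, moreover, $\St$ has finite Hausdorff
dimension $D$, then $\chi>0$ and $D\ge\Delta/\chi>0$.
\end{Cor}

\begin{proof}
Lemma \ref{lem:Criterion} gives $\Delta>0$. Apply Theorem \ref{thm:Bound}.
\end{proof}

\begin{Rem}
Every map is $1$-Lipschitz for the discrete metric. So finite and countable state
sets, with any stationary distribution, are the simplest cases of Part 2. The same
part covers generators built from isometries, where two trajectories never approach
one another.
\end{Rem}

\subsection{Smooth Mixing Generators Need Not Be History Machines}

In this section we construct the family described in the introduction. A
\emph{M\"obius map} is the boundary map of a conformal automorphism of the unit disk.
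We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. Constants
$c,C>0$ and $\alpha\in(0,1)$ may depend on the machine and may change between lines.

\begin{The}
\label{thm:Transition}
Fix an integer $r\ge1$ and a neighborhood $\NN$ of the identity in the M\"obius group.
There exist:
\begin{itemize}
\item a finite alphabet $\XX$, of some size $k$, and maps $f_x\in\NN$,
\item strictly positive probabilities $p_x^\tau\in C^r(\T)$, depending
real-analytically on $\tau\in[0,1]$, and
\item a real-analytic function $\psi$ on $[0,1]$, with $\psi(\tau)=\psi(1-\tau)$ and
$\psi''>0$,
\end{itemize}
such that the resulting machines $M_\tau$, $0<\tau\le1$, have the following properties.
\begin{enumerate}
\item \emph{Regularity}: $M_\tau$ is a generator \eM. The states reachable from any
state are dense. The stationary distribution $\mu_\tau$ is unique and has a positive
$C^r$ density, and for all $u\in C^{r+1}(\T)$:
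\begin{align*}
\sup_s\big|\Ex[u(S_t)|S_0=s]-\mu_\tau(u)\big|\le C\alpha^t\|u\|_{C^{r+1}} ~.
\end{align*}
\item \emph{Defect}: $\Delta=\chi=\max(\psi'(\tau),0)$. Thus Theorem \ref{thm:Bound}
holds with equality for $D=1$, and $M_\tau$ is a history machine if and only if
$\tau\le1/2$. The entropy rate
\begin{align*}
h(\tau)=\log k+\psi(\tau)-\tau\psi'(\tau)+\max(\psi'(\tau),0)
\end{align*}
is not differentiable at $1/2$. The symbols of $M_1$ are independent and uniform.
\item \emph{Excess entropy}: $E_t$ is bounded in $t$ if $\tau\ne1/2$. If $\tau=1/2$,
then $E_t\sim\sigma\sqrt{2t/\pi}$, where $\sigma^2=\psi''(1/2)$.
\item \emph{Synchronization}: For $t\ge1$, we have $e_t\le C\alpha^t$ if $\tau<1/2$,
$e_t\asymp t^{-1/2}$ if $\tau=1/2$, and $e_t\ge c$ if $\tau>1/2$.
\end{enumerate}
\end{The}

The main difficulty is to make finitely many maps act like smooth noise. For a M\"obius
map $g$, let $U_gu=(g')^{1/2}\,u\circ g$. This is a unitary operator on $L^2(m)$. The
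result we need says that an average of such operators can damp all but finitely many
directions.

\begin{Lem}[Restricted spectral gap \cite{BY,BISG}]
\label{lem:Gap}
Every neighborhood of the identity in the M\"obius group contains a finite nonempty set
$T$ for which there is a finite-dimensional subspace $V\subset L^2(m)$ with:
\begin{align*}
\Big\|\frac1{2|T|}\sum_{g\in T}(U_g+U_{g^{-1}})u\Big\|_2\le\frac12\|u\|_2 ,
\quad\text{for all }u\perp V ~.
\end{align*}
\end{Lem}

\begin{proof}
This is \cite[Corollary C]{BISG}, with $G=\mathrm{SL}_2(\mathbb{R})$,
$\Gamma=\mathrm{SL}_2(\mathbb{Q})$, $H$ the upper triangular subgroup, and $B$ the
whole circle $G/H$.
\end{proof}

We first choose the maps. Put $j=r+1$. Shrink $\NN$ so that it is closed under inversion
and:
\begin{align}
|g'(s)^y-1|\le1/10,\quad\text{for all }g\in\NN,\ s\in\T,\ 0\le y\le j+1 ~.
\label{eq:NearIdentity}
\end{align}
Take $T\subset\NN$ from Lemma \ref{lem:Gap}. For each $g\in T$, introduce ten symbols
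with map $g$ and ten with map $g^{-1}$. Add five more symbols with maps in $\NN$: the
identity, an irrational rotation and its inverse, and a hyperbolic map and its inverse.
(A hyperbolic map has a fixed point where its derivative exceeds $1$.) Then
$k=20|T|+5$, and there is an involution $x\mapsto\bar x$ of $\XX$ with
$f_{\bar x}=f_x^{-1}$.

Next we choose the probabilities. Let $\BB\subset C^r(\T)$ be the Sobolev space of
functions with $j$ derivatives in $L^2$, normed by
$\|u\|_\BB^2=|m(u)|^2+\|\partial^ju\|_2^2$. It is an algebra, and it contains the
reciprocals of its nonvanishing elements. For complex $z$, define an operator on $\BB$ by:
\begin{align*}
L_zu=\frac1k\sum_{x\in\XX}(f_x')^z\,u\circ f_x ~.
\end{align*}
Appendix \ref{app:Spectrum} shows that, for $0\le\tau\le1$, $L_\tau$ has a simple
leading eigenvalue $\Lambda(\tau)>0$, separated from the rest of the spectrum, with an
eigenfunction $v_\tau>0$ normalized by $m(v_\tau)=1$. Both are analytic in $\tau$. Also,
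$\Lambda(\tau)=\Lambda(1-\tau)$, $\Lambda(0)=1$, and $v_0=1$. We set $\psi=\log\Lambda$ and:
\begin{align}
p_w^\tau(s)=\frac{f_w'(s)^\tau}{(k\Lambda(\tau))^{|w|}}\cdot
\frac{v_\tau(f_ws)}{v_\tau(s)} ~.
\label{eq:WordProbs}
\end{align}
For single symbols this is the definition of $M_\tau$, and the eigenvalue equation says
that the probabilities sum to $1$. For longer words it follows from the chain rule. We
also use $M_0$, a unifilar model that emits uniform symbols regardless of its state.

\begin{Lem}
\label{lem:JointLaw}
Let $0\le\tau\le1$ and $c_\tau=1/m(v_\tau v_{1-\tau})$. Then $M_\tau$ has the unique
stationary distribution $\mu_\tau=c_\tau v_\tau v_{1-\tau}m$, and:
\begin{align}
\sup_s\big|\Ex[u(S_t)|S_0=s]-\mu_\tau(u)\big|&\le C\alpha^t\|u\|_\BB ~,
\label{eq:Mixing}\\
\Prob(S_0\in ds,\Future^t=w)&=c_\tau(k\Lambda(\tau))^{-t}\,
v_{1-\tau}(s)\,f_w'(s)^\tau\,v_\tau(f_ws)\,m(ds) ~.
\label{eq:JointLaw}
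\end{align}
Moreover, with $\bar w=\bar w_{t-1}\ldots\bar w_0$ and subscripts indicating the machine:
\begin{align}
\Prob_\tau(S_t\in ds,\Future^t=w)=\Prob_{1-\tau}(S_0\in ds,\Future^t=\bar w) ~.
\label{eq:Reversal}
\end{align}
\end{Lem}

\begin{proof}
By (\ref{eq:WordProbs}),
$\Ex[u(S_t)|S_0=s]=L_\tau^t(v_\tau u)(s)/(\Lambda(\tau)^tv_\tau(s))$. So Claim
\ref{cl:Analytic} gives (\ref{eq:Mixing}). Since $\BB$ is dense in $C(\T)$ and is
preserved by the Markov operator, $\mu_\tau$ is stationary and is the only stationary
distribution. Multiplying (\ref{eq:WordProbs}) by $\mu_\tau$ gives (\ref{eq:JointLaw}).
Finally, take $f_ws$ as the new variable in (\ref{eq:JointLaw}). Because
$f_w^{-1}=f_{\bar w}$, this replaces $w$ by $\bar w$ and exchanges $\tau$ with $1-\tau$.
\end{proof}

For a M\"obius map $g$, let $R(g)=\log\max g'$, and let $m_{g,\kappa}$ be the probability
measure proportional to $(g')^\kappa m$. The eigenfunctions are bounded away from $0$ and
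$\infty$. So Lemma \ref{lem:JointLaw} shows that, uniformly in $t$ and $w$:
\begin{align}
\Prob(S_0\in\cdot\,|\Future^t=w)\asymp m_{f_w,\tau}
\qquad\text{and}\qquad
\Prob(S_t\in\cdot\,|\Future^t=w)\asymp m_{f_w^{-1},1-\tau} ~.
\label{eq:Beliefs}
\end{align}
Appendix \ref{app:Mobius} shows that, for large $R(g)$, the measure $m_{g,\kappa}$
concentrates near a point if $\kappa>1/2$ and stays spread out if $\kappa<1/2$. This is
the source of the transition. To follow it quantitatively, define:
\begin{align*}
Z_t=\log f_{\Future^t}'(S_0)\qquad\text{and}\qquad R_t=R(f_{\Future^t}) ~.
\end{align*}
We have $|Z_t|\le R_t$, and $R(g^{-1})=R(g)$ (Appendix \ref{app:Mobius}). Appendix
\ref{app:Fluctuations} shows that $\lambda=\psi'(\tau)$ and $\psi''>0$. By the symmetry of
$\psi$, it follows that $\lambda$ has the sign of $\tau-1/2$.

\begin{proof}(Theorem \ref{thm:Transition})
\begin{enumerate}
\item \emph{Regularity}: The irrational rotation gives dense orbits. Lemma
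\ref{lem:JointLaw} gives the density, mixing, and uniqueness, and uniqueness implies
ergodicity. It remains to separate the states.

Suppose $p_w(s)=p_w(s+\delta)$ for all $w$, where $\delta\ne0$ in $\T$. All
probabilities are positive, so the same holds after both states are moved by the rotation
any number of times. By continuity, $\delta$ is a period of every $p_w$. Let $w$ consist of
$n$ copies of the hyperbolic symbol, so that $R(f_w)\to\infty$ with $n$. If $s^*$
maximizes $f_w'$, then (\ref{eq:Derivative}) gives:
\begin{align*}
f_w'(s^*)/f_w'(s^*+\delta)\ge e^{2R(f_w)}\sin^2(\delta/2)\to\infty ~.
\end{align*}
But $p_w(s^*)=p_w(s^*+\delta)$, so by (\ref{eq:WordProbs}) the $\tau$th power of this
ratio is at most $(\max v_\tau/\min v_\tau)^2$. As $\tau>0$, this is a contradiction.

\item \emph{Defect}: Equation (\ref{eq:ChiLambda}) gives $\chi=\max(\psi'(\tau),0)$. Take
logarithms in (\ref{eq:WordProbs}) and average. The terms in $v_\tau$ cancel by
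stationarity, leaving:
\begin{align}
H[X_0|S_0]=\log k+\psi(\tau)-\tau\psi'(\tau) ~.
\label{eq:StateEntropy}
\end{align}
For $0\le\tau\le1/2$ we have $\chi=0$. So Theorem \ref{thm:Bound} gives $\Delta=0$, and
(\ref{eq:StateEntropy}) is the entropy rate. By (\ref{eq:Reversal}), $M_\tau$ and
$M_{1-\tau}$ have the same block entropies. Hence, for $\tau>1/2$:
\begin{align*}
h(\tau)=h(1-\tau)=\log k+\psi(\tau)+(1-\tau)\psi'(\tau) ~.
\end{align*}
Subtracting (\ref{eq:StateEntropy}) gives $\Delta=\psi'(\tau)>0$. Lemma
\ref{lem:Criterion} now decides equivalence for each $\tau$. The left and right
derivatives of $h$ at $1/2$ are $-\sigma^2/2$ and $\sigma^2/2$. Lastly,
(\ref{eq:Reversal}) gives $\Prob_1(w)=\Prob_0(\bar w)=k^{-|w|}$.

\item \emph{Excess entropy}: By the same symmetry it is enough to treat
$0\le\tau\le1/2$. Then $\Delta=0$, so $E_t=I[S_0;W]\ge0$, where $W=\Future^t$. From
(\ref{eq:WordProbs}) and (\ref{eq:JointLaw}):
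\begin{align}
E_t=\Ex\log\frac{f_W'(S_0)^\tau}{m\big((f_W')^\tau\big)}+O(1) ~.
\label{eq:Excess}
\end{align}
Suppose $\tau<1/2$. The fraction is the density of $m_{f_W,\tau}$ at $S_0$. By Claim
\ref{cl:OffCritical}, this density is at most a translate of
$F(\theta)=|\sin(\theta/2)|^{-2\tau}\ge1$. So (\ref{eq:Beliefs}) bounds the expectation by
$C\,m(F\log F)<\infty$.

Suppose $\tau=1/2$. By (\ref{eq:JointLaw}) and Claim \ref{cl:Uniform}, for each $\eta>0$
there is a constant $C_\eta$ with:
\begin{align*}
\Big|\,\Ex\big[|Z_t|\,\big|\,W\big]-R_t/2\,\Big|\le\eta R_t+C_\eta ~.
\end{align*}
Taking expectations and using Claim \ref{cl:CLT} gives:
\begin{align}
\tfrac12\Ex R_t\sim\Ex|Z_t|\sim\sigma\sqrt{2t/\pi} ~.
\label{eq:MeanR}
\end{align}
Since $\Ex Z_t=0$, Equation (\ref{eq:Excess}) and Claim \ref{cl:Critical} give
$E_t=\frac12\Ex R_t-\Ex\log(1+R_t)+O(1)$. By Jensen's inequality the middle term is
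$O(\log t)$, and the result follows.

\item \emph{Synchronization}: We use the second relation in (\ref{eq:Beliefs}), with
$\kappa=1-\tau$.

If $\tau>1/2$, Claim \ref{cl:OffCritical} shows that the conditional density of $S_t$ is
at least a fixed positive constant, after every word. Hence $e_t\ge c$.

If $0<\tau<1/2$, the same claim gives $e_t\le C\,\Ex e^{-(1-2\tau)R_t}$. For
$0<z\le1-2\tau$, this is at most $C\,\Ex e^{zZ_t}$. Since $\psi'(\tau)<0$, Claim
\ref{cl:MGF} shows that the latter decays exponentially when $z$ is small enough.

If $\tau=1/2$, Claim \ref{cl:Critical} gives $e_t\asymp\Ex[1/(1+R_t)]$. By Jensen's
inequality and (\ref{eq:MeanR}), this is at least $ct^{-1/2}$. Conversely, Claim
\ref{cl:Critical} and the first relation in (\ref{eq:Beliefs}) give
$\Prob(|Z_t|\le1\,|\,\Future^t)\ge c/(1+R_t)$. So, by Claim \ref{cl:CLT},
$e_t\le C\,\Prob(|Z_t|\le1)\le Ct^{-1/2}$. \qedhere
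\end{enumerate}
\end{proof}

The special form of (\ref{eq:WordProbs}) lets us locate the transition. The failure of
equivalence does not depend on it.

\begin{Cor}
\label{cor:Open}
Fix $0<\tau\le1$ and keep the maps $f_x$. Any probabilities $(p_x)$ sufficiently close to
$(p_x^\tau)$ in $\BB$ define a generator \eM\ with a unique stationary distribution and
with $\Delta=\chi$. If $\tau>1/2$, none of these generators is a history machine. If
$\tau<1/2$, all of them are.
\end{Cor}

\begin{proof}
The Markov operator and its transpose on densities,
\begin{align*}
Pu=\sum_xp_x\,u\circ f_x\qquad\text{and}\qquad
P^*u=\sum_x(f_x^{-1})'\,(p_xu)\circ f_x^{-1} ,
\end{align*}
depend continuously on $(p_x)$ as operators on $\BB$. At $(p_x^\tau)$ they are conjugate to
$L_\tau/\Lambda(\tau)$ and $L_{1-\tau}/\Lambda(\tau)$. So, nearby, each has a simple
leading eigenvalue and a spectral gap. Since $P1=1$, the iterates $P^tu$ converge
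uniformly to constants, and the stationary distribution is unique. The leading
eigenfunction $q$ of $P^*$, normalized by $m(q)=1$, is close to the density of $\mu_\tau$.
Its eigenvalue is $1$, because $P^*$ preserves integrals. So $q$ is real and positive, it
is the stationary density, and $\lambda$ varies continuously with $(p_x)$.

We showed above that the functions $p_w^\tau$ have no common nonzero period. Equivalently,
the frequencies of their nonzero Fourier coefficients generate $\Z$. Finitely many
coefficients witness this, so it persists nearby. The rotation argument then shows that the
states are distinct.

By Bayes' rule:
\begin{align*}
\Prob(X_0=x|S_1=f_xs)=\frac{p_x(s)\,q(s)}{f_x'(s)\,q(f_xs)} ~.
\end{align*}
Hence $H[X_0|S_1]=H[X_0|S_0]+\lambda$. Given $S_1$, the symbol $X_0$ is independent of all
later symbols, so $h=H[X_0|X_1X_2\ldots]\ge H[X_0|S_1]$. Thus
$\Delta\ge\max(\lambda,0)=\chi$, and Theorem \ref{thm:Bound} gives equality. The last two
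statements follow from Lemma \ref{lem:Criterion} and the continuity of $\lambda$.
\end{proof}

\begin{Rem}
The uniqueness of finite-state generators \cite[Corollary 1]{TC} also fails in this class.
The machine $M_1$ and the one-state machine for a fair $k$-sided die generate the same
process, but they are not isomorphic.
\end{Rem}

\section{Conclusion}
\label{sec:Conclusion}

The theorem of Travers and Crutchfield extends to all generators with nonexpanding maps, and
to all finite-dimensional Lipschitz generators with zero expansion rate. It does not extend
to smooth, noisy, exponentially mixing generators on the circle, however close their maps are
to the identity. Their synchronization lemma gives out at a slightly different place: the
critical machine $M_{1/2}$ is a history machine whose state is learned only at the rate
$t^{-1/2}$.

Two restrictions in Theorem \ref{thm:Transition} come from Lemma \ref{lem:Gap}. The alphabet
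may be large, and it depends on the order of smoothness $r$. We have not shown that the
same transition occurs with two symbols, or with infinitely differentiable probabilities.

\appendix

\section{Spectrum of the Transfer Operators}
\label{app:Spectrum}

We establish the properties of $L_\tau$ used to define $M_\tau$. Throughout,
$0\le\tau\le1$, and $\Lambda=\Lambda(\tau)$ denotes the spectral radius of $L_\tau$ on $\BB$.

\begin{Cla}
\label{cl:QuasiCompact}
The spectrum of $L_\tau$ outside the closed disk of radius $7/10$ consists of isolated
eigenvalues of finite multiplicity. Also, $\Lambda\ge9/10$.
\end{Cla}

\begin{proof}
By Lemma \ref{lem:Gap}, $k^{-1}\sum_xU_{f_x}$ is a finite-rank operator plus one of $L^2$
norm at most $(10|T|+5)/(20|T|+5)\le3/5$. Differentiating $j$ times gives:
\begin{align*}
\partial^jL_\tau u=\frac1k\sum_x(f_x')^{\tau+j-1/2}\,U_{f_x}\partial^ju+K_0u ~.
\end{align*}
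Here $K_0$ involves only derivatives of order below $j$, so it is compact from $\BB$ to
$L^2$. By (\ref{eq:NearIdentity}), each multiplier is within $1/10$ of $1$. Thus
$\partial^jL_\tau=B\partial^j+K_1$, where $\|B\|_{L^2\to L^2}\le7/10$ and $K_1$ is compact.

Let $Q:L^2\to\BB$ send $u$ to the mean-zero function whose $j$th derivative is $u-m(u)$.
Then $\|Q\|=1$, and $Q\partial^j$ differs from the identity by an operator of rank one. So
$L_\tau$ is a compact perturbation of $QB\partial^j$, which has norm at most $7/10$. This
proves the first statement. The second holds because $L_\tau^t1\ge(9/10)^t$ pointwise.
\end{proof}

\begin{Cla}
\label{cl:Perron}
$\Lambda$ is an algebraically simple eigenvalue with a strictly positive eigenfunction. The
rest of the spectrum lies in a disk of smaller radius.
\end{Cla}

\begin{proof}
By the Schauder--Tychonoff theorem, there are a probability measure $\nu$ and a number
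$b>0$ with $\nu(L_\tau u)=b\,\nu(u)$ for all continuous $u$. The irrational rotation maps the
support of $\nu$ into itself, so the support is $\T$. Also
$b^t=\nu(L_\tau^t1)\le C\|L_\tau^t\|$, so $b\le\Lambda$.

By Claim \ref{cl:QuasiCompact} there is an eigenvalue $\zeta$ of modulus $\Lambda$. Take any
such $\zeta$ and any eigenfunction $u$ for it. The continuous function
$L_\tau|u|-\Lambda|u|$ is nonnegative, and its $\nu$-integral is $(b-\Lambda)\nu(|u|)\le0$.
Hence $b=\Lambda$ and $L_\tau|u|=\Lambda|u|$. The zero set of $u$ is then closed and is
mapped into itself by the rotation, so it is empty. Since $|L_\tau u|=L_\tau|u|$, the numbers
$u(f_xs)$, $x\in\XX$, have a common argument for each $s$. Comparing the identity with the
rotation shows that $u/|u|$ is constant. Thus $u$ is a multiple of a positive function, and
$\zeta=\Lambda$.

Two independent eigenfunctions would have a nonzero combination vanishing somewhere, so the
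eigenspace is a line. Finally, $(L_\tau-\Lambda)u_1=u$ would imply $\nu(u)=0$, which is
impossible.
\end{proof}

\begin{Cla}
\label{cl:Analytic}
We have $\Lambda(\tau)=\Lambda(1-\tau)$, $\Lambda(0)=1$, and $v_0=1$. The leading spectral
projection is $\Pi_\tau u=v_\tau\,m(uv_{1-\tau})/m(v_\tau v_{1-\tau})$. The functions
$\Lambda$, $v$, and $\Pi$ extend holomorphically to a complex neighborhood of each $\tau$, on
which:
\begin{align*}
\big\|\Lambda(z)^{-t}L_z^t-\Pi_z\big\|\le C\alpha^t ~.
\end{align*}
\end{Cla}

\begin{proof}
A change of variables and the involution $x\mapsto\bar x$ give
$m(u_1\,L_\tau u_2)=m(u_2\,L_{1-\tau}u_1)$. Take $u_1=v_{1-\tau}$. The choice $u_2=v_\tau$
proves the symmetry of $\Lambda$. General $u_2$ then shows that $u\mapsto m(uv_{1-\tau})$ is
the left eigenvector, which gives $\Pi_\tau$. Since $L_01=1$, pairing with $v_1$ gives
$\Lambda(0)=1$, and so $v_0=1$. The map $z\mapsto L_z$ is entire in operator norm. The
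remaining statements therefore follow from Claim \ref{cl:Perron} and the perturbation theory
of an isolated simple eigenvalue \cite[Chapter VII]{Kato}.
\end{proof}

\section{Fluctuations of the Derivative}
\label{app:Fluctuations}

We establish limit laws for $Z_t=\sum_{i<t}\log f_{X_i}'(S_i)$ under $M_\tau$, where
$0\le\tau\le1$. Only Lemma \ref{lem:JointLaw} and Appendix \ref{app:Spectrum} are used.

\begin{Cla}
\label{cl:MGF}
There is a holomorphic function $b$ with $b(0)=1$ such that, uniformly for complex $z$ near
$0$:
\begin{align*}
\Ex e^{zZ_t}=e^{t[\psi(\tau+z)-\psi(\tau)]}\big(b(z)+O(\alpha^t)\big) ~.
\end{align*}
Consequently, $\lambda=\psi'(\tau)$ and $\operatorname{Var}Z_t=t\psi''(\tau)+O(1)$.
\end{Cla}

\begin{proof}
By (\ref{eq:JointLaw}),
$\Ex e^{zZ_t}=c_\tau\Lambda(\tau)^{-t}\,m(v_{1-\tau}L_{\tau+z}^tv_\tau)$. Claim
\ref{cl:Analytic} gives the expansion. Its last factor is holomorphic, is bounded uniformly
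in $t$, and equals $1$ at $z=0$. By Cauchy's estimates, the first two derivatives of its
logarithm at $0$ are bounded. Since $\Ex Z_t=t\lambda$, the mean and variance follow.
\end{proof}

\begin{Cla}
\label{cl:Variance}
$\psi''(\tau)>0$.
\end{Cla}

\begin{proof}
Let $P$ be the Markov operator. The function $F=\sum_xp_x\log f_x'-\lambda$ lies in $\BB$ and
has $\mu_\tau$-mean zero. By (\ref{eq:Mixing}), $u=\sum_{t\ge0}P^tF$ is continuous, and
$u-Pu=F$. Put $\xi_x=\log f_x'-\lambda+u\circ f_x-u$. The variables $\xi_{X_i}(S_i)$ are
stationary martingale differences, and their first $t$ terms sum to $Z_t-t\lambda+O(1)$. So
$\psi''(\tau)=\Ex\,\xi_{X_0}(S_0)^2$.

Suppose this is zero. The probabilities are positive and $\mu_\tau$ has full support, so
every $\xi_x$ vanishes identically. The identity symbol gives $\lambda=0$. The rotation then
forces $u$ to be constant. So the hyperbolic map has derivative $1$ everywhere, which is false.
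\end{proof}

\begin{Cla}
\label{cl:CLT}
If $\tau=1/2$, then $\Ex|Z_t|\sim\sigma\sqrt{2t/\pi}$ and $\Prob(|Z_t|\le1)\le Ct^{-1/2}$.
\end{Cla}

\begin{proof}
Here $\psi'(1/2)=0$. Taking $z=iy/\sqrt t$ in Claim \ref{cl:MGF} shows that $Z_t/\sqrt t$
converges in law to a centered normal variable of variance $\sigma^2$. Its second moments are
bounded, so its first absolute moments converge too. For small fixed $\delta>0$, the same
claim gives $|\Ex e^{iyZ_t}|\le Ce^{-t\sigma^2y^2/4}$ when $|y|\le\delta$. Now apply Esseen's
inequality \cite{Ess}, which states that
$\Prob(|Z|\le1)\le C_\delta\int_{-\delta}^{\delta}|\Ex e^{iyZ}|\,dy$ for every real random
variable $Z$.
\end{proof}

\section{Derivatives of M\"obius Maps}
\label{app:Mobius}

We establish estimates for the measures $m_{g,\kappa}$, with constants independent of $g$. Let
$R=R(g)$, let $s_g$ maximize $g'$, and write $\theta=s-s_g\in[-\pi,\pi]$. Up to rotations on
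either side, $g$ multiplies $\tan(\theta/2)$ by $e^R$. Hence $R(g^{-1})=R$, and:
\begin{align}
\frac1{g'(s)}=e^{-R}\cos^2(\theta/2)+e^R\sin^2(\theta/2)=\cosh R-\sinh R\cos\theta ~.
\label{eq:Derivative}
\end{align}
In particular, $|\log g'|\le R$ and:
\begin{align}
e^{-R}\le g'(s)\le e^{-R}/\sin^2(\theta/2) ~.
\label{eq:Envelope}
\end{align}

\begin{Cla}
\label{cl:OffCritical}
If $0\le\kappa<1/2$, the density of $m_{g,\kappa}$ lies between $c$ and
$|\sin(\theta/2)|^{-2\kappa}$. If $1/2<\kappa<1$, then
$\int d(s,s_g)\,m_{g,\kappa}(ds)\le Ce^{-(2\kappa-1)R}$.
\end{Cla}

\begin{proof}
The first statement follows from (\ref{eq:Envelope}), since $|\sin(\theta/2)|^{-2\kappa}$ is
integrable. For the second, $g'\ge e^R/2$ when $|\theta|\le e^{-R}$, so
$m((g')^\kappa)\ge ce^{(\kappa-1)R}$. And, since $\kappa<1$, (\ref{eq:Envelope}) gives
$m(|\theta|(g')^\kappa)\le Ce^{-\kappa R}$.
\end{proof}

\begin{Cla}
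\label{cl:Flat}
For $R\ge1$, the image of $(g')^{1/2}m$ under $\log g'$ is $\pi^{-1}e^{-R/2}q_R(y)\,dy$ on
$(-R,R)$, where $q_R\ge1$ and $\int_{-R}^R(q_R-1)\,dy\le C$.
\end{Cla}

\begin{proof}
Put $y=\log g'$. By (\ref{eq:Derivative}), $e^{-y}|dy|=\sinh R\,|\sin\theta|\,|d\theta|$, and:
\begin{align*}
\sinh^2R\,\sin^2\theta=\sinh^2R-(\cosh R-e^{-y})^2=e^{-y}(2\cosh R-2\cosh y) ~.
\end{align*}
So $(g')^{1/2}|d\theta|=(2\cosh R-2\cosh y)^{-1/2}|dy|$ on each half of the circle. This gives
the stated form, with:
\begin{align*}
q_R(y)=\big[(1-e^{y-R})(1-e^{-y-R})\big]^{-1/2}\ge1 ~.
\end{align*}
This function is even, and
$\int_0^Rq_R\,dy\le(1-e^{-R})^{-1/2}\int_0^R(1-e^{-y})^{-1/2}dy\le R+C$.
\end{proof}

\begin{Cla}
\label{cl:Critical}
We have:
\begin{gather*}
m\big((g')^{1/2}\big)\asymp(1+R)e^{-R/2},\qquad
m_{g,1/2}\big(|\log g'|\le1\big)\ge\frac c{1+R},\\
\min_{a\in\T}\int d(s,a)\,m_{g,1/2}(ds)\asymp\frac1{1+R} ~.
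\end{gather*}
\end{Cla}

\begin{proof}
If $R\le1$, all three follow from $|\log g'|\le1$. Otherwise, the first two follow from Claim
\ref{cl:Flat}. By the first and (\ref{eq:Envelope}), the density of $m_{g,1/2}$ lies between
$c/(1+R)$ and $C/((1+R)|\theta|)$. The lower bound on the density applies to every $a$, and the
upper bound to $a=s_g$. This proves the third.
\end{proof}

\begin{Cla}
\label{cl:Uniform}
Fix a positive continuous function $v$ on $\T$. Under the probability measure proportional to
$v(s)\,v(gs)\,g'(s)^{1/2}\,m(ds)$, the mean of $|\log g'|$ is $R/2+o(R)$ as $R\to\infty$,
uniformly in $g$.
\end{Cla}

\begin{proof}
Let $G=\{s:|\log g'(s)|\le R-\sqrt R\}$. By Claim \ref{cl:Flat}, its complement has probability
$O(R^{-1/2})$. For $s\in G$, (\ref{eq:Envelope}) gives $\sin^2(\theta/2)\le e^{-\sqrt R}$, so $s$
is within $o(1)$ of $s_g$. Since $(g^{-1})'(gs)=1/g'(s)$, the same argument puts $gs$ within
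$o(1)$ of $s_{g^{-1}}$. By uniform continuity, $v(s)v(gs)$ is constant on $G$ up to a factor
$1+o(1)$. Claim \ref{cl:Flat} then shows that the law of $R^{-1}\log g'$ converges in total
variation to the uniform law on $[-1,1]$, whose mean absolute value is $1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CY} J.~P. Crutchfield and K.~Young. Inferring statistical complexity.
\emph{Phys. Rev. Lett.} 63:105--108, 1989.

\bibitem{TC} N.~F. Travers and J.~P. Crutchfield. Equivalence of history and generator
$\epsilon$-machines. arXiv:1111.4500.

\bibitem{JC1} A.~M. Jurgens and J.~P. Crutchfield. Shannon entropy rate of hidden Markov
processes. arXiv:2008.12886.

\bibitem{BY} J.~Bourgain and A.~Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb{R})$ and
monotone expanders. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{BISG} R.~Boutonnet, A.~Ioana, and A.~Salehi Golsefidy. Local spectral gap in simple
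Lie groups and applications. \emph{Invent. Math.} 208, 2017. arXiv:1503.06473.

\bibitem{TCsync} N.~F. Travers and J.~P. Crutchfield. Exact synchronization for finite-state
sources, arXiv:1008.4182; Asymptotic synchronization for finite-state sources, arXiv:1011.1581.

\bibitem{Lohr} W.~L\"ohr. \emph{Models of Discrete-Time Stochastic Processes and Associated
Complexity Measures}. PhD thesis, Leipzig, 2010. See also: Properties of the statistical
complexity functional and partially deterministic HMMs. \emph{Entropy} 11, 2009.

\bibitem{CEJM} J.~P. Crutchfield, C.~J. Ellison, R.~G. James, and J.~R. Mahoney. Synchronization
and control in intrinsic and designed computation. arXiv:1007.5354.

\bibitem{JC2} A.~M. Jurgens and J.~P. Crutchfield. Ambiguity rate of hidden Markov processes.
arXiv:2105.07294.

\bibitem{TCinf} N.~F. Travers and J.~P. Crutchfield. Infinite excess entropy processes with
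countable-state generators. arXiv:1111.3393.

\bibitem{Deb} {\L}.~D\c{e}bowski. Mixing, ergodic, and nonergodic processes with rapidly growing
information between blocks. \emph{IEEE Trans. Inform. Theory} 58, 2012.

\bibitem{BD} P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer,
second edition, 1991.

\bibitem{Sor} A.~Sorokin. Non-invertibility criteria in some heteroscedastic models.
arXiv:1104.3318.

\bibitem{SF} O.~Shayevitz and M.~Feder. Optimal feedback communication via posterior matching.
\emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{Rue} D.~Ruelle. An inequality for the entropy of differentiable maps.
\emph{Bol. Soc. Brasil. Mat.} 9, 1978.

\bibitem{LY} F.~Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms, II.
\emph{Ann. of Math.} 122, 1985.

\bibitem{Led} F.~Ledrappier. Positivity of the exponent for stationary sequences of matrices. In
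\emph{Lyapunov Exponents}, Lecture Notes in Math. 1186. Springer, 1986.

\bibitem{BRH} A.~Brown and F.~Rodriguez Hertz. Entropy formula for Furstenberg entropy:
invariance principle and exact dimensionality of contracting stationary measures.
arXiv:2611.41798.

\bibitem{Bou} J.~Bourgain. Finitely supported measures on $\mathrm{SL}_2(\mathbb{R})$ which are
absolutely continuous at infinity. In \emph{Geometric Aspects of Functional Analysis}, Lecture
Notes in Math. 2050. Springer, 2012.

\bibitem{Kog} C.~Kogler. Local limit theorem for random walks on symmetric spaces.
arXiv:2211.11128.

\bibitem{GL} Y.~Guivarc'h and \'E.~Le Page. Spectral gap properties for linear random walks and
Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. Henri Poincar\'e Probab.
Stat.} 52, 2016.

\bibitem{Van} J.~Vanneste. Estimating generalized Lyapunov exponents for products of random
matrices. \emph{Phys. Rev. E} 81, 2010.

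\bibitem{Tex} C.~Texier. Fluctuations of the product of random matrices and generalized Lyapunov
exponent. arXiv:1907.08512.

\bibitem{MQ} R.~Mohammadpour and A.~Quas. Non-unique equilibrium measures and freezing phase
transitions for matrix cocycles for negative $t$. arXiv:2507.01148.

\bibitem{ABJ} J.-P. Anker, P.~Bougerol, and T.~Jeulin. The infinite Brownian loop on a symmetric
space. \emph{Rev. Mat. Iberoamericana} 18, 2002.

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second
edition, 1976.

\bibitem{Ess} C.~G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Z. Wahrscheinlichkeitstheorie verw. Geb.} 5, 1966.

\end{thebibliography}

\end{document}
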